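# Sparse phase retrieval below the quadratic sample bound by a localized Prony method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prony's method recovers a signal with $N$ spikes at unknown real locations from $\mathcal O(N^2)$ equidistant Fourier intensities, because it computes all knot differences. We give a deterministic polynomial-time method that avoids this cost. Suppose the signal has length at most $L$, begins and ends with four close knots in general position, and has all other gaps at least $\Delta$. Then the first $\mathcal O(L/\Delta)$ intensities suffice, for all inner knots and all bounded inner coefficients. This order is optimal, and it is the order known for super-resolution with phases. Without special ends, $\mathcal O(N\log N)$ intensities suffice for typical quasi-uniform knots and $\mathcal O(N\log^2N)$ for uniformly random knots. The results extend to splines with free knots. In contrast, $N^2-1$ equidistant intensities can fail to determine a general signal with $N$ spikes.

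## 1 Introduction

The one-dimensional phase retrieval problem asks for a signal whose Fourier transform is known only in modulus. It has in general many solutions [BP15], so prior information is needed. Sparsity is a natural choice. Beinert and Plonka [BP17] consider signals

$$f(t)=\sum_{j=1}^N c_j\,\delta(t-T_j),\qquad c_j\in\mathbb C\setminus\{0\},\quad T_1<\dots<T_N, \tag{1.1}$$

and splines with free knots. They recover almost every such signal from $\mathcal O(N^2)$ samples $|\widehat f(hk)|$, $k=0,1,2,\dots$. Prony's method first yields all differences $T_k-T_j$, and these are then assigned to the knots.

The signal has only $3N$ real parameters, and $2N$ samples suffice if the phases are known. Chen, Eldar and Goldsmith [CEG14], who also obtained a quadratic bound, asked whether an efficient algorithm can work with fewer intensities. The corresponding uniqueness question is posed in [BR23].

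**Contribution of this paper.** We give such an algorithm for the same sampling scheme. The knots are unknown real numbers, and no masks or random choices are used. Theorem 3.5 states an explicit condition under which the algorithm succeeds. It has two main consequences.

1. Suppose that the first four and the last four knots form two small clusters in general position, and that all other gaps are at least $\Delta$. Then $C(L/\Delta)\log Q$ samples suffice, where $Q$ depends only on the eight boundary spikes (Corollary 3.7). These spikes need not be known. The inner knot differences may collide in any way, and the inner coefficients may be arbitrarily small. For $\Delta$ of order $L/N$, the number of samples is linear in $N$.
2. For independent uniformly distributed knots, $\mathcal O(N\log^2N)$ samples suffice with probability $1-\mathcal O(1/N)$. For quasi-uniform knots whose triple sums are polynomially separated, $\mathcal O(N\log N)$ samples suffice (Corollary 3.6).

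The autocorrelation has $N^2$ terms, which so few samples cannot resolve. However, all its terms are determined by those that involve a knot near an end of the support. We resolve only these *outer* terms, by small Prony problems in short windows. The other terms are predicted from the current approximation and subtracted. In an exponentially weighted norm, the prediction errors are much smaller than the errors that cause them. Iterating therefore converges to the signal, starting from the empty approximation.

**Related work on sparse phase retrieval.** The methods in [CEG14, BP17, BKR+19, BR23] resolve the whole autocorrelation and use quadratically many samples. A quadratic bound for discrete signals is given in [OE14]. Uniqueness from the complete intensity is studied in [RCLV13] and, for unions of intervals, in [XX26]. Other approaches change the measurements by masks [CTXH16], or require widely separated parts of the support [CrF83]. With phases, $\mathcal O(L/\Delta)$ low frequencies suffice for $\Delta$-separated spikes [CF14]. We know of no published efficient method with a subquadratic guarantee for (1.1) from plain equidistant intensities.

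Several ingredients have predecessors. Working inwards from the boundary of a fully known autocorrelation is used in [Fie83, LSS03, BP17]. Our test for knots is a majority version of the intersection step in [JOH13]. The function minimized in Lemma 3.2 is a regularized relative of Capon's estimator [Cap69]. The new element is the weighted iteration, which makes it unnecessary to know the autocorrelation beforehand.

**Organization of this paper.** Section 2 defines the class of signals. Section 3 proves the recovery theorem and its corollaries, and Section 4 treats splines. Section 5 summarizes the algorithm and gives two examples with lower bounds.

## 2 Trivial ambiguities and admissible signals

Let $\widehat f(\omega)=\sum_j c_j\mathrm e^{-\mathrm i\omega T_j}$. The squared intensity is

$$P(\omega):=|\widehat f(\omega)|^2=\sum_{k,j=1}^N\gamma_{kj}\,\mathrm e^{-\mathrm i\omega\tau_{kj}},\qquad \tau_{kj}:=T_k-T_j,\quad\gamma_{kj}:=c_k\overline{c_j}.$$

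It does not change if $f$ is replaced by $\mathrm e^{\mathrm i\alpha}f$, $f(\cdot-t_0)$ or $\overline{f(-\cdot)}$. These operations and their combinations are the *trivial ambiguities*.

We are given a bound $L\ge T_N-T_1$ and a step size $h>0$ with

$$\theta:=hL<\pi .$$

The letter $C$ denotes constants that depend at most on $\theta$ and may change from line to line.

A set of knots is *$\eta$-generic* if two sums of three of them, with repetitions allowed, differ by at least $\eta$ unless they have the same summands. The same then holds for sums of two.

Let $N\ge8$, and put $V_-:=\{1,2,3,4\}$ and $V_+:=\{N-3,\dots,N\}$. Fix $r>0$, $s\in\mathbb N$ and $Q\ge100$, and put $\eta:=r/Q$. The *depth* of a pair $(k,j)$ is

$$d_{kj}:=\min\{T_j-T_1,\;T_N-T_k\}.$$

The pair and its difference $\tau_{kj}$ are *outer* if $d_{kj}\le12r$. An outer pair is *isolated* if its difference has distance at least $\eta$ from the difference of every other outer pair.

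**Definition 2.1.** The signal (1.1) is *$(r,s,Q)$-admissible* if the following conditions hold.

- **(A1)** $T_{j+s}-T_j\ge r$ for all $j\le N-s$. Moreover, $T_4-T_1\le r$, $T_N-T_{N-3}\le r$ and $9r\le T_N-T_1\le L$.
- **(A2)** $|c_j|\le1$ for all $j$, and $|c_v|\ge1/Q$ for $v\in V_-\cup V_+$.
- **(A3)** The knots within distance $4r$ of $T_1$ or $T_N$ form an $\eta$-generic set.
- **(A4)** For every $j$, at least three of the pairs $(v,j)$, $v\in V_+$, and at least three of the pairs $(j,v)$, $v\in V_-$, are isolated.
- **(A5)** If $t\in\mathbb R$ and three of the numbers $T_v-t$, $v\in V_+$, lie within $\eta/10$ of outer differences, then $t$ lies within $\eta/10$ of a knot. The same holds for the numbers $t-T_v$, $v\in V_-$.

Admissibility is preserved by the trivial ambiguities. Differences that are not outer are unrestricted. Corollaries 3.6 and 3.7 give simple sufficient conditions for (A3)–(A5).

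## 3 Phase retrieval for distributions with discrete support

Let $f$ be $(r,s,Q)$-admissible. Until the proof of Theorem 3.5 is complete, we rescale time so that $r=1$. Then $\eta=1/Q$, $L\ge9$ and $N\le2sL$. After a conjugate reflection, we may assume $T_N-T_{N-1}<T_2-T_1$. Put

$$q:=130s^2,\qquad \ell:=\lceil C_0\,q\log Q\rceil,\qquad\Lambda:=2^\ell .$$

We take $C_0$ so large that $\ell\ge2q$ and that each factor of the form $CQ^{Cq}s^2\ell$ below is at most $\Lambda^{1/2}$. The constants in these factors do not depend on $C_0$.

We use $M+1$ samples, where $M=2n$ and $n=\lceil C\ell L\rceil$. Replacing $c_j$ by $c_j\mathrm e^{-\mathrm ihnT_j}$ preserves admissibility. We may thus assume that $P(hk)$ is given for $|k|\le n$.

The pairs $(N,j)$ and $(k,1)$ are called *basic*. They determine all other pairs through

$$\tau_{kj}=\tau_{k1}+\tau_{Nj}-\tau_{N1},\qquad\gamma_{kj}=\frac{\gamma_{k1}\gamma_{Nj}}{\gamma_{N1}},\qquad d_{kj}=\min\{\tau_{k1},\tau_{Nj}\}-\tau_{kj}. \tag{3.1}$$

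The *error* of an approximation $(\tilde\tau,\tilde\gamma)$ to $(\tau,\gamma)$ is $|\tilde\gamma-\gamma|+|\gamma||\tilde\tau-\tau|$.

For $z\in\mathbb R$, a *$z$-approximation* consists of two lists. The first approximates some of the pairs $(N,j)$ and the second some of the pairs $(k,1)$, each at most once. The indices need not be known. We require the following.

- A listed pair has $\tau\ge z-1$, $|\tilde\tau-\tau|\le\eta$, and error at most $\Lambda^{z-\tau-2}$.
- An unlisted basic pair has $|\gamma|\le\Lambda^{z-\tau}$.
- Either both lists are empty, or they share a marked entry for $(N,1)$.

The empty lists form an $L$-approximation. In two steps, we will turn a $z$-approximation into a $(z-1)$-approximation.

### 3.1 First step: Local parameter recovery by Prony's method

The samples give the sum $\sum\gamma_{kj}\,p(\tau_{kj})$ for every trigonometric polynomial $p(\tau)=\sum_{|k|\le n}p_k\mathrm e^{-\mathrm ihk\tau}$. Such polynomials approximate entire functions very well.

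**Lemma 3.1.** *Let $\varphi$ be entire with $|\varphi(\tau)|\le\mathrm e^{B(1+|\tau|/L)}$, where $B\ge1$. If $n\ge CB$, one can compute such a polynomial $p$ with*

$$|\varphi-p|+|\varphi'-p'|\le\mathrm e^{-B}\ \text{ on }[-L,L],\qquad\sum_k|p_k|\le\mathrm e^{Cn}.$$

*Proof.* Substitute $u=\sin(h\tau/2)/\sin(\theta/2)$. The inverse $\tau(u)$ is holomorphic for $|u|<1/\sin(\theta/2)$. This disc contains a closed Bernstein ellipse around $[-1,1]$ with some parameter $\varrho>1$. On the ellipse, $|\tau|\le CL$ and $|\cos(h\tau/2)|\ge1/C$. Hence

$$F_0(u):=\frac{\varphi(\tau)+\varphi(-\tau)}2,\qquad F_1(u):=\frac{\varphi(\tau)-\varphi(-\tau)}{2\cos(h\tau/2)}$$

are holomorphic there and bounded by $\mathrm e^{CB}$.

Their Chebyshev interpolants $\tilde F_0,\tilde F_1$ of degree $n$ have errors at most $4\mathrm e^{CB}\varrho^{-n}/(\varrho-1)$ on $[-1,1]$, see [Tre13, Theorem 8.2]. Markov's inequality, applied to differences of successive interpolants, bounds the errors of the derivatives by $Cn^2\mathrm e^{CB}\varrho^{-n}$.

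Since $\tilde F_0$ is even and $\tilde F_1$ is odd, $p:=\tilde F_0(u)+\cos(h\tau/2)\tilde F_1(u)$ is a trigonometric polynomial in $h\tau$ of degree at most $n$. It satisfies the first bound. Both interpolants are at most $\mathrm e^{Cn}$ in modulus for $|u|\le1/\sin(\theta/2)$, which gives the second bound. ∎

The next lemma is a form of Prony's method that tolerates tiny weights and colliding nodes.

**Lemma 3.2.** *Consider at most $q$ nodes $y_i\in[-2,2]$, not necessarily distinct, with weights $w_i\in\mathbb C$. Call $y_i$ isolated if all other nodes have distance at least $\eta$ from it. Suppose we know $\varepsilon>0$ and numbers $m_\nu$ with*

$$\Big|m_\nu-\sum_iw_iy_i^\nu\Big|\le\varepsilon\qquad(\nu=0,\dots,2q).$$

*With $\kappa=Q^{Cq}$, the following can be computed.*

1. *A set $Y$ of at most $2q$ points, each within $\eta/100$ of a node, such that every isolated $y_i$ with $|w_i|\ge\kappa\varepsilon$ lies within $\eta/100$ of $Y$.*
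2. *Given $y_0$ within $\eta/5$ of an isolated $y_i$, numbers $\tilde y,\tilde w$ with $|\tilde y-y_i|\le\eta/2$ and $|\tilde w-w_i|+|w_i||\tilde y-y_i|\le\kappa\varepsilon$.*

*Proof.* Let $\mathbf v(y):=(1,y,\dots,y^q)^{\mathsf T}$, and identify $a\in\mathbb C^{q+1}$ with the polynomial $a(y)=a^{\mathsf T}\mathbf v(y)$. The Hankel matrices

$$H:=\sum_iw_i\mathbf v(y_i)\mathbf v(y_i)^{\mathsf T},\qquad\tilde H:=(m_{\nu+\nu'})_{\nu,\nu'=0}^q$$

differ in norm by at most $\varepsilon_1:=(q+1)\varepsilon$. For real $y$, put

$$R(y)^2:=\min_a\big(\|\tilde Ha-\mathbf v(y)\|^2+\varepsilon_1^2\|a\|^2\big)=\varepsilon_1^2\,\mathbf v(y)^{\mathsf T}(\tilde H\tilde H^*+\varepsilon_1^2I)^{-1}\mathbf v(y).$$

This is a real polynomial of degree at most $2q$. The minimizer $a_y$ satisfies $\|a_y\|\le R(y)/\varepsilon$ and $\|Ha_y-\mathbf v(y)\|\le2R(y)$. For every polynomial $b$ of degree at most $q$, it follows that

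$$\Big|\sum_iw_i\,a_y(y_i)\,b(y_i)-b(y)\Big|\le2\|b\|R(y). \tag{3.2}$$

Taking for $b$ the Prony polynomial $\prod_i(\cdot-y_i)$, we get

$$\prod_i|y-y_i|\le2\cdot3^qR(y). \tag{3.3}$$

Below, $K=Q^{Cq}$ is a fixed, sufficiently large bound. For an isolated $y_i$, the Lagrange polynomial $b_i(y):=\prod_{i'\ne i}(y-y_{i'})/(y_i-y_{i'})$ has norm at most $(3Q)^q$. Since $Hb_i=w_i\mathbf v(y_i)$, the choice $a=b_i/w_i$ shows

$$|w_i|R(y_i)\le K\varepsilon. \tag{3.4}$$

This is trivial if $w_i=0$.

(1) Let $Y$ consist of the local minimizers of $R$ with value below $R_0:=\frac12(\eta/300)^q$. By (3.3), every point with $R<R_0$ lies within $\eta/100$ of a node. If $y_i$ is isolated and $|w_i|>K\varepsilon/R_0$, then $R(y_i)<R_0$. The minimum of $R$ over $|y-y_i|\le\eta/2$ is then attained within $\eta/100$ of $y_i$, hence at a point of $Y$.

(2) Let $\tilde y$ minimize $R$ over $|y-y_0|\le\eta/4$, and put $\rho:=R(\tilde y)$ and $a:=a_{\tilde y}$. Then $|\tilde y-y_i|\le\eta/2$. From (3.3) and (3.4),

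$$|\tilde y-y_i|\le K\rho,\qquad|w_i|\rho\le K\varepsilon.$$

These bounds and (3.2) with $b=b_i$ give

$$|w_ia(y_i)-b_i(\tilde y)|\le K\rho,\qquad|b_i(\tilde y)-1|\le K^2\rho,\qquad|w_i||a(\tilde y)-a(y_i)|\le K^2\rho\,\frac{|w_i|\rho}{\varepsilon}\le K^3\rho.$$

Thus $|w_ia(\tilde y)-1|\le3K^3\rho$. If $3K^3\rho\le\frac12$, put $\tilde w:=1/a(\tilde y)$. Otherwise put $\tilde w:=0$. In both cases $|\tilde w-w_i|\le6K^3\rho|w_i|\le6K^4\varepsilon$. ∎

We will also run procedure (2) near nodes that are not isolated. Its output may then be wrong, and we put $\tilde w:=0$ if the division is undefined.

**Lemma 3.3.** *From a $z$-approximation and the samples, one can compute a finite set $X$ and an estimator with the following properties. Every point of $X$ lies within $\eta/100$ of an outer difference. For every isolated pair of depth at most $10$, with parameters $(\tau,\gamma)$:*

- *(a) If $|\gamma|\ge\Lambda^{z-\tau-6}$, then $\tau$ lies within $\eta/100$ of $X$.*
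- *(b) Given a point within $\eta/5$ of $\tau$, the estimator returns $(\tilde\tau,\tilde\gamma)$ with $|\tilde\tau-\tau|\le\eta/2$ and error at most $\Lambda^{z-\tau-6}$.*

*Proof. Prediction.* If $(k,1)$ and $(N,j)$ are both listed, we *predict* $\tilde\tau_{kj},\tilde\gamma_{kj},\tilde d_{kj}$ by (3.1) and project $\tilde\tau_{kj}$ onto $[-L,L]$. For the other pairs we set, for the analysis only, $\tilde\gamma_{kj}:=0$, $\tilde\tau_{kj}:=\tau_{kj}$ and $\tilde d_{kj}:=d_{kj}$.

Listed errors are at most $1/\Lambda$. Also $|\gamma_{N1}|\ge Q^{-2}$ and $|\gamma_{kj}|\le Q\min\{|\gamma_{k1}|,|\gamma_{Nj}|\}$. By (3.1), the error $e_{kj}$ of every pair, predicted or not, therefore satisfies

$$e_{kj}\le Q^C\Lambda^{z-\tau_{kj}-d_{kj}},\qquad|\tilde\tau_{kj}-\tau_{kj}|\le3\eta,\qquad|\tilde d_{kj}-d_{kj}|\le3\eta. \tag{3.5}$$

The factor $\Lambda^{-d_{kj}}$ is the source of the contraction.

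*Windows.* Fix $x\in\frac18\mathbb Z$ with $|x|\le L+1$. For $\nu=0,\dots,2q$, put

$$W(y):=\Lambda^y\Big(\frac{\sin4y}{4y}\Big)^{12\ell},\qquad\varphi_\nu(\tau):=(\tau-x)^\nu\,W(\tau-x).$$

Write $y=\tau-x$. For $|y|\ge\frac12$, the bound $\nu\le\ell$ gives $|\varphi_\nu|+|\varphi_\nu'|\le C\ell\Lambda^y(4|y|)^{1-11\ell}$. Hence

$$|\varphi_\nu(\tau)|+|\varphi_\nu'(\tau)|\le\frac{C\ell\,\Lambda^y}{(1+|y|)^2}\cdot\begin{cases}1&\text{for all real }y,\\ \Lambda^{-10}&\text{for }|y|\ge\frac12.\end{cases} \tag{3.6}$$

For $|y|\le\frac18$, we have $W(y)\ge\Lambda^{-9/8}$ and $|W'(y)|\le C\ell\,W(y)$.

Call a pair *free* if $\tilde d_{kj}\le11$ and $|\tilde\tau_{kj}-x|\le1$. Free pairs are outer and have $|\tau_{kj}-x|\le2$. By (A1), there are at most $2\cdot13s\cdot5s=q$ of them. A pair that is not free has $d_{kj}>10$ or $|\tau_{kj}-x|>\frac34$.

*Moments.* Lemma 3.1 applies to $\varphi_\nu$ with $B=100\ell L$ and yields a polynomial $p$. We compute

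$$m_\nu:=\sum_{|k|\le n}p_kP(hk)-\sum_{k,j}\tilde\gamma_{kj}\,p(\tilde\tau_{kj})+\sum_{\text{free}}\tilde\gamma_{kj}\,\varphi_\nu(\tilde\tau_{kj}). \tag{3.7}$$

Only predicted pairs contribute to the last two sums. With the notation $D_{kj}(\psi):=\gamma_{kj}\psi(\tau_{kj})-\tilde\gamma_{kj}\psi(\tilde\tau_{kj})$, we have

$$m_\nu-\sum_{\text{free}}\gamma_{kj}\varphi_\nu(\tau_{kj})=\sum_{\text{not free}}D_{kj}(\varphi_\nu)+\sum_{k,j}D_{kj}(p-\varphi_\nu). \tag{3.8}$$

Here $|D_{kj}(\psi)|$ is at most $e_{kj}$ times the maximum of $|\psi|+|\psi'|$ between $\tau_{kj}$ and $\tilde\tau_{kj}$.

For every $d\ge0$,

$$\sum_{d_{kj}\ge d}\frac{\Lambda^{-d_{kj}}}{(1+|\tau_{kj}-x|)^2}\le Cs^2\Lambda^{-d}. \tag{3.9}$$

To see this, consider the pairs with $d_{kj}=T_j-T_1$. By (A1), summation over $k$ gives a factor $Cs$, and summation over $j$ gives $Cs\Lambda^{-d}$. The remaining pairs are symmetric.

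We apply (3.9) with $d=10$ to the pairs of depth greater than $10$, and with $d=0$ to those with $|\tau_{kj}-x|>\frac34$. By (3.5) and (3.6), the first sum on the right of (3.8) has modulus at most

$$Q^Cs^2\ell\,\Lambda^{z-x-10+3\eta}\le\Lambda^{z-x-9}.$$

The second has modulus at most $N^2Q^C\Lambda^{z+L}\mathrm e^{-B}\le\Lambda^{z-x-9}$. Therefore

$$\Big|m_\nu-\sum_{\text{free}}\gamma_{kj}W(\tau_{kj}-x)\,(\tau_{kj}-x)^\nu\Big|\le\tfrac12\varepsilon_x,\qquad\varepsilon_x:=\Lambda^{z-x-8}. \tag{3.10}$$

*Local recovery.* For each centre $x$, apply Lemma 3.2 with $\varepsilon=\varepsilon_x$. Let $X$ be the union of the sets $x+Y$. An isolated pair of depth at most $10$ is free for every centre with $|\tau-x|\le\frac18$. There it gives an isolated node whose weight has modulus at least $|\gamma|\Lambda^{-9/8}$. This proves (a).

For (b), use the centre nearest to the given point and return $(x+\tilde y,\ \tilde w/W(\tilde y))$. Both $\tau-x$ and $\tilde y$ lie in $[-\frac18,\frac18]$. The error is thus at most $C\ell\Lambda^{9/8}\kappa\varepsilon_x\le\Lambda^{z-\tau-6}$. ∎

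### 3.2 Second step: Identification of the knots and unique recovery

**Lemma 3.4.** *From the output of Lemma 3.3, one can compute a $(z-1)$-approximation.*

*Proof.* The sixteen pairs in $V_+\times V_-$ have $\tau\ge\tau_{N1}-2$ and $|\gamma|\ge Q^{-2}$. They are isolated by (A3).

Suppose that $X$ is empty or $\max X<z-\frac32$. Then (a) forces $\tau_{N1}<z-1$, and we return empty lists. Otherwise $\tau_{N1}\ge z-2$, and (a) applies to all sixteen pairs.

*The boundary knots.* We identify points of $X$ that approximate the same difference near $\tau_{N1}$. The two largest points then approximate $\tau_{N1}$ and $\tau_{N-1,1}$. Their distance $\tilde g$ approximates $g:=T_N-T_{N-1}$.

Let $\xi,\xi'\in X$ be at least $\max X-3$, with $|\xi-\xi'-\tilde g|\le\eta/2$. The corresponding differences satisfy $|\tau_{kj}-\tau_{k'j'}-g|<\eta$. The knots $T_k,T_{k'}$ lie within $4$ of $T_N$, and $T_j,T_{j'}$ lie within $4$ of $T_1$. By (A3), the multisets $\{k,j',N-1\}$ and $\{k',j,N\}$ agree. The two groups of knots are disjoint by (A1), so $j=j'$, $k=N$ and $k'=N-1$.

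Conversely, the points near $\tau_{Nj}$ pass this test for all $j\in V_-$. The four largest points $\xi$ that pass it therefore approximate $\tau_{N1},\dots,\tau_{N4}$. This also gives $T_2-T_1$. The same test with that gap locates $\tau_{v1}$ for $v\in V_+$.

By (b), we now know the differences and coefficients of these pairs up to $Q^2\Lambda^{z-\tau_{N1}-5}$. For $v\in V_+$, we obtain approximations $\tilde\beta_v,\tilde\lambda_v$ to

$$\beta_v:=\tau_{N1}-\tau_{v1},\qquad\lambda_v:=\gamma_{N1}/\gamma_{v1}.$$

Their deviation is at most $Q^C\Lambda^{z-\tau_{N1}-5}\le\eta/1000$.

*The other knots.* For all $j$ and all $v\in V_+$,

$$\tau_{Nj}=\tau_{vj}+\beta_v,\qquad\gamma_{Nj}=\lambda_v\gamma_{vj},\qquad0\le\beta_v\le1,\qquad|\lambda_v|\le Q. \tag{3.11}$$

*Accept* a point $\xi\in\bigcup_v(X+\tilde\beta_v)$ if at least three of the numbers $\xi-\tilde\beta_v$ lie within $\eta/20$ of $X$. By (A5) with $t=T_N-\xi$, every accepted point lies within $\eta/10$ of some $\tau_{Nj}$. The knots are $\eta$-separated by (A4). Hence we can keep exactly one accepted point for each $j$ that occurs.

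If $j$ does not occur, the hypothesis of (a) fails for one of its isolated pairs $(v,j)$. Then (3.11) gives

$$|\gamma_{Nj}|\le Q\Lambda^{z-\tau_{Nj}-5}\le\Lambda^{z-1-\tau_{Nj}},$$

so $(N,j)$ may remain unlisted.

If $j$ occurs, apply the estimator at the four points $\xi-\tilde\beta_v$. Through (3.11), this yields four approximations to $(\tau_{Nj},\gamma_{Nj})$. By (A4) and (b), at least three of them have $|\tilde\tau-\tau_{Nj}|\le\eta$ and error at most $Q^C\Lambda^{z-\tau_{Nj}-5}$.

Take the second smallest of the four values, separately for $\tilde\tau$, $\operatorname{Re}\tilde\gamma$ and $\operatorname{Im}\tilde\gamma$. It lies between the minimum and the maximum of any three values. The result thus has $|\tilde\tau-\tau_{Nj}|\le\eta$ and error at most $\Lambda^{z-3-\tau_{Nj}}$.

List it if $\tilde\tau\ge z-\frac32$. A listed pair then has $\tau_{Nj}\ge z-2$. A discarded pair has $\tau_{Nj}<z-1$, so $|\gamma_{Nj}|\le1\le\Lambda^{z-1-\tau_{Nj}}$.

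The pairs $(k,1)$ are treated symmetrically with $V_-$. For $(N,1)$, we always list and mark the approximation found with the boundary knots. ∎

**Theorem 3.5.** *Let $f$ be an $(r,s,Q)$-admissible signal of the form (1.1), and let $hL<\pi$. There is an integer*

$$M\le C\,s^2\,\frac Lr\,\log Q,$$

*depending only on these parameters, such that the intensities $|\widehat f(hk)|$, $k=0,\dots,M$, determine $f$ up to trivial ambiguities among all $(r,s,Q)$-admissible signals.*

*Moreover, suppose that the values $P(hk)$ are known up to an error $\varepsilon\in(0,\mathrm e^{-CM}]$. Then a deterministic algorithm computes spikes that, up to trivial ambiguities, satisfy*

$$|\tilde c_j-c_j|+|c_j|\,|\tilde T_j-T_j|/r\le\mathrm e^{CM}\varepsilon\qquad(j=1,\dots,N).$$

*It returns no additional spikes, and an omitted spike counts as $\tilde c_j=0$, $\tilde T_j=T_j$. The number of operations is polynomial in $M$ and $\log(1/\varepsilon)$.*

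The operations are arithmetic operations, comparisons, evaluations of elementary functions, and root finding for real polynomials of degree $\mathcal O(s^2)$.

*Proof.* Start with the empty $L$-approximation and apply Lemmas 3.3 and 3.4 repeatedly. For exact samples, this gives $z$-approximations with $z\to-\infty$.

Normalize $T_1=0$ and $c_1>0$. Then $T_k=\tau_{k1}\ge0$ and $c_k=\gamma_{k1}/\sqrt{\gamma_{11}}$, where $\gamma_{11}\ge Q^{-2}$. For $z\le-1$, the second list therefore gives every spike with error at most $Q^C\Lambda^z$. Undoing the modulation increases this by at most a factor $CM$. The iteration uses only the samples and the parameters, and it converges to $f$. This proves uniqueness.

By Lemma 3.1, sample errors of size $\varepsilon$ change (3.7) by at most $\mathrm e^{CM}\varepsilon$. Because of the factor $\frac12$ in (3.10), both lemmas remain valid as long as

$$\mathrm e^{CM}\varepsilon\le\tfrac12\Lambda^{z-L-9}.$$

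Since $\Lambda^L\le\mathrm e^{CM}$, we reach a level with $\Lambda^z\le\mathrm e^{CM}\varepsilon$, for a larger constant $C$. This takes $\mathcal O(L+\log(1/\varepsilon))$ rounds. Each round involves $\mathcal O(L)$ windows, at most $N^2$ predicted pairs, and matrices of order $q+1$. ∎

We return to a general scale $r$ and verify admissibility for two classes of signals.

**Corollary 3.6.** *A signal with (A1) and (A2) whose knots form an $(r/Q)$-generic set is admissible. In particular, let $N$ be large, and let (A2) hold with $Q=N^a$ for a fixed $a\ge7$.*

1. *If all gaps lie between $L/(bN)$ and $bL/N$ for a fixed $b$, and the knots are $LN^{-a}$-generic, then $\mathcal O(N\log N)$ intensities suffice.*
2. *If the knots are the ordered values of $N$ independent uniform points in $[0,L]$, then $\mathcal O(N\log^2N)$ intensities suffice with probability $1-\mathcal O(1/N)$. The coefficients may depend on the knots.*

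*Proof.* Condition (A3) is clear. Every outer pair with $k\ne j$ is isolated, which gives (A4).

For (A5), suppose that $|T_v-t-\tau_{k_vj_v}|\le\eta/10$ for three indices $v\in V_+$. If $k_v\in\{v,j_v\}$ for one of them, then $t$ lies within $\eta/10$ of a knot. Otherwise, genericity gives

$$\{v,j_v,k_{v'}\}=\{v',j_{v'},k_v\}$$

for any two of them. Hence $k_v=k_{v'}$ and $\{v,j_v\}=\{v',j_{v'}\}$. A multiset with two elements cannot contain three different indices, so this case is impossible. The argument for $V_-$ is symmetric.

For (1), take $r=3bL/N$ and $s=\lceil3b^2\rceil$.

For (2), take $r=10L\log N/N$ and $s=\lceil120\log N\rceil$. By binomial tail bounds, with probability $1-\mathcal O(1/N)$ both $[0,r]$ and $[L-r,L]$ contain four knots, and each interval $[ir,(i+2)r]$ contains at most $s$. This gives (A1). There are at most $N^6$ nontrivial differences of triple sums. Each is smaller than $LN^{-7}$ in modulus with probability at most $2N^{-7}$. ∎

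**Corollary 3.7.** *Let $f$ be of the form (1.1) with $N\ge8$, $T_N-T_1\le L$ and (A2). Suppose that*

$$T_4-T_1\le\tfrac{\Delta}{20},\qquad T_N-T_{N-3}\le\tfrac{\Delta}{20},\qquad T_{j+1}-T_j\ge\Delta\quad(4\le j\le N-4),$$

*and that the eight boundary knots are $(\Delta/Q)$-generic. Then $f$ is $(\Delta/20,4,Q)$-admissible. It can thus be recovered from $C(L/\Delta)\log Q$ equidistant intensities.*

*Proof.* Put $r=\Delta/20$. Conditions (A1)–(A3) are clear. The outer pairs fall into the following blocks:

- the top block $V_+\times V_-$;
- the central block $(V_+\times V_+)\cup(V_-\times V_-)$;
- the blocks $\mathcal R_j:=V_+\times\{j\}$ and $\mathcal L_k:=\{k\}\times V_-$ with $5\le j,k\le N-4$.

The differences in each $\mathcal R_j$ and each $\mathcal L_k$ span an interval of length at most $r$. Differences from distinct blocks are at least $19r$ apart, unless one block is an $\mathcal R_j$ and the other an $\mathcal L_k$. The top and central blocks involve only boundary knots, so the proof of Corollary 3.6 gives (A4) and (A5) there.

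For $v\ne v'$ in $V_+$ and $u,u'\in V_-$, genericity gives

$$|T_v+T_u-T_{v'}-T_{u'}|\ge20\eta. \tag{3.12}$$

At most one $\mathcal L_k$ comes within $\eta$ of a given $\mathcal R_j$. By (3.12), it comes that close to at most one of the four differences. The other three pairs are isolated, which proves (A4).

In the remaining case of (A5), the three outer differences belong to one union $\mathcal R_j\cup\mathcal L_k$. By (3.12), at most one belongs to $\mathcal L_k$. Thus $T_v-t$ and $T_{v'}-t$ lie within $\eta/10$ of $\tau_{wj}$ and $\tau_{w'j}$, respectively, with $v\ne v'$ and $w,w'\in V_+$. Genericity gives $\{v,w'\}=\{v',w\}$, so $w=v$ and $|t-T_j|\le\eta/10$. The statements for $V_-$ are symmetric. ∎

**Remark 3.8.**

1. The algorithm needs neither the number $N$ nor the condition $|c_1|\ne|c_N|$ used in [BP17].
2. Separation alone cannot suffice in Corollary 3.7, because signals with equidistant knots have up to $2^{N-2}$ inequivalent solutions [BP15].
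3. The admissible noise level $\mathrm e^{-CM}$ corresponds to $\mathcal O(M)$ bits per sample. Theorem 3.5 is a result on sample complexity and running time. It does not give robustness at a fixed noise level, and its constants are large.

## 4 Retrieval of spline functions with arbitrary knots

Let $B_{j,m}$ be the B-spline of order $m\ge1$ with knots $T_j<\dots<T_{j+m}$, and let

$$f=\sum_{j=1}^Nc_j^{(m)}B_{j,m}. \tag{4.1}$$

Following [BP17], we pass to the distributional derivative $f^{(m)}=\sum_{j=1}^{N+m}c_j^{(0)}\delta(\cdot-T_j)$.

**Theorem 4.1.** *If $f^{(m)}$ is $(r,s,Q)$-admissible and $hL<\pi$, then the spline (4.1) can be recovered up to trivial ambiguities from $|\widehat f(hk)|$, $k=0,\dots,M$, with $M$ as in Theorem 3.5.*

*Proof.* The squared intensity of $f^{(m)}$ is $\omega^{2m}|\widehat f(\omega)|^2$. Theorem 3.5 recovers $f^{(m)}$ up to trivial ambiguities. Since $f$ has compact support,

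$$f(t)=\frac1{(m-1)!}\sum_jc_j^{(0)}(t-T_j)_+^{m-1}.$$

Differentiation commutes with rotations and shifts. It commutes with conjugate reflection up to a sign, which is a rotation. ∎

In particular, Corollary 3.7 gives a linear bound for splines. Random splines are covered as well.

**Corollary 4.2.** *Fix $m$ and $h\in(0,\pi)$. Draw the knots uniformly from $[0,1]$ and the coefficients $c_j^{(m)}$ uniformly from the unit disc, all independently. With probability $1-\mathcal O(1/N)$, the spline (4.1) can be recovered from $\mathcal O(N\log^2N)$ equidistant intensities.*

*Proof.* By the divided difference formula [Boo78], the weight of $B_{i,m}^{(m)}$ at $T_j$, $i\le j\le i+m$, has modulus

$$(m-1)!\,(T_{i+m}-T_i)\prod_{i\le l\le i+m,\ l\ne j}|T_j-T_l|^{-1}.$$

On the event from the proof of Corollary 3.6, this lies between $1$ and $N^{\mathcal O(1)}$. Hence all $|c_j^{(0)}|$ are at most $N^{\mathcal O(1)}$. Each of the eight boundary coefficients is smaller than $1/N$ in modulus with probability at most $N^{-2}$. After scaling $f$ by a known power of $N$, Corollary 3.6 applies. ∎

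## 5 The algorithm and two examples

The proofs translate into the following procedure, which we have not tested numerically.

**Algorithm 5.1 (Phase retrieval).** *Input:* intensities $|\widehat f(hk)|$ for $k=0,\dots,M$; order $m\ge0$; parameters $h,L,r,s,Q$; a target accuracy.

1. Form the values $(hk)^{2m}|\widehat f(hk)|^2$. Rescale and centre them as in Section 3. Start with $z=L$ and empty lists.
2. Predict pairs from the two lists by (3.1).
3. For every window, compute the moments (3.7) and apply Lemma 3.2.
4. Find the boundary knots and build new lists as in Lemma 3.4.
5. Decrease $z$ by one. Return to step 2 until the target accuracy is reached.
6. Set $T_k=\tau_{k1}$ and $c_k=\gamma_{k1}/\sqrt{\gamma_{11}}$. Undo the modulation and the scaling, and integrate $m$ times.

*Output:* the signal (1.1) if $m=0$, or the spline (4.1) if $m>0$.

**Example 5.2 (The linear bound is optimal).** Let $r=\Delta/20$. Place the left boundary knots at $t_-+r4^{-i}$, $i=1,\dots,4$, and the right ones at $t_++r4^{-i}$, $i=5,\dots,8$, where $t_+-t_-\ge2\Delta$. Give them coefficients of modulus $\frac12$. By uniqueness of expansions in base $4$, these knots are $r4^{-8}$-generic.

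Corollary 3.7 then applies with an absolute constant $Q$, whatever $\Delta$-separated spikes with $|c_j|\le1$ are placed between the two clusters. It still applies after small perturbations of the boundary spikes. For large $L/\Delta$, the class thus contains an open set of signals with $N\ge L/(2\Delta)$ spikes. Modulo shifts and rotations, this set has dimension $3N-2$. By invariance of domain, at least $3N-2$ intensities are necessary, at whichever fixed frequencies they are taken.

**Example 5.3 (The worst case is quadratic).** Let $N=2K$ and $h=\pi/(2K^2)$. Put

$$u:=\sum_{i=0}^{K-1}\delta(\cdot+i),\qquad v:=\sum_{i=0}^{K-1}\delta(\cdot-Ki),$$

$$f_1:=u+v(\cdot-\tfrac12),\qquad f_2:=u-v(\cdot-K^2-\tfrac12).$$

Both signals have $N$ spikes and length at most $2K^2-\frac12<\pi/h$. Since $\widehat v\,\overline{\widehat u}=\sum_{t=0}^{K^2-1}\mathrm e^{-\mathrm i\omega t}$,

$$|\widehat f_1(\omega)|^2-|\widehat f_2(\omega)|^2=2\sum_{t=0}^{2K^2-1}\cos\big((t+\tfrac12)\omega\big)=\frac{\sin(2K^2\omega)}{\sin(\omega/2)}.$$

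This function is not identically zero, but it vanishes at $hk$ for $k=1,\dots,N^2-1$. Multiply each coefficient by $\mathrm e^{-\mathrm ihT_j}$. The two resulting signals are inequivalent, and their first $N^2-1$ intensities agree.

Under the step size condition $h(T_N-T_1)<\pi$ of [BP17], the quadratic order therefore cannot be improved for all signals with $N$ spikes. In this example, $h(T_N-T_1)$ tends to $\pi$ for $f_2$. We do not know whether, for fixed $\theta<\pi$, a subquadratic number of equidistant samples determines the whole intensity of every such signal.
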